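# Online Selection of Anisotropic Gaussian Kernels in Time $\exp(\tilde O(d^{3/10}))$, and Faster Learning of DNF

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian kernel with one bandwidth per feature ranges over a $d$-dimensional continuous kernel space, and searching this space on a grid takes time exponential in $d$. We propose a distribution sketching approach that competes online with all these kernels, on adversarial data and for any convex Lipschitz loss. Its regret is $\varepsilon T+\exp(\tilde O(d^{3/10}))$, and its cost per round is $\exp(\tilde O(d^{3/10}))$, independent of the number of rounds $T$. We first reduce kernel selection to online agnostic learning of conjunctions. Then we solve that problem in time $\exp(\tilde O(n^{3/10}))$ for $n$ variables, by splitting the stream until every conjunction is close on average to a polynomial of low degree. The best previous exponent was $1/3$, even for i.i.d. data. As a consequence, DNF formulas of polynomial size are PAC learnable under arbitrary distributions in time $\exp(\tilde O(n^{3/10}))$, which improves the bound $\exp(\tilde O(n^{1/3}))$ obtained by Klivans and Servedio in 2001.

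## 1 Introduction

Online kernel selection asks a learner to predict as well as the best hypothesis under the best candidate kernel. Finite candidate sets can be handled by aggregating experts [Yang *et al.*, 2012; Li and Liao, 2022]. Zhang and Liao [2020] posed the problem for a continuous kernel space and required a cost per round that does not grow with time. They maintain a budgeted hypothesis sketch and update a Gaussian bandwidth by gradient descent; see also [Zhang *et al.*, 2021]. Their $O(\sqrt T)$ bound concerns one bandwidth and assumes hypothesis values of order $1/\sqrt T$. They note that the update also applies to anisotropic kernels, but their analysis does not cover that case.

The anisotropic case is where continuity causes the real computational difficulty. One bandwidth can be discretized, whereas a grid for $d$ bandwidths has exponentially many points. Embedding all candidates in the space of the narrowest kernel can multiply norms by $(\sigma_{\max}/\sigma_{\min})^{d/2}$. Guarantees for methods that learn feature weights, such as [Zhu *et al.*, 2025], rely on assumptions about the data distribution.

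We show that the underlying obstacle is agnostic learning of conjunctions [Kearns *et al.*, 1994]. Polynomial approximation solves this problem in time $\exp(\tilde O(\sqrt n))$ [Kalai *et al.*, 2008], and Diakonikolas *et al.* [2025] reached $\exp(\tilde O(n^{1/3}))$ for i.i.d. data. At inverse polynomial accuracy, any smaller exponent improves the DNF learner of Klivans and Servedio [2001]. That learner is essentially optimal among linear methods with fixed features [Razborov and Sherstov, 2010], and to our knowledge its exponent has not been improved.

This paper lowers the exponent to $3/10$ for kernel selection, conjunctions and DNF. For the first two problems the guarantee holds online, against an adaptive adversary. We route the examples through a load-balancing tree, so that few variables of the target matter in each leaf. In each leaf we maintain a list of filters, one of which removes most of the positive correlation among those variables. We then prove that weakly correlated variables admit polynomials of much lower degree than uniform approximation allows.

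Several ingredients have precedents. Erasing variables by guessing an example that satisfies the target is taken from Diakonikolas *et al.* [2025]. The routing is motivated by protocols for set disjointness under product distributions [Babai *et al.*, 1986; Bottesch *et al.*, 2015], although these use a distribution over targets, which a learner does not have. Our weight updates resemble Winnow [Littlestone, 1988], and our polynomial builds on approximate inclusion–exclusion [Linial and Nisan, 1990]. Learning a kernel from pairs of examples was proposed for batch learning by Kumar *et al.* [2012].

## 2 Notations and Background

Let $[n]=\{1,\dots,n\}$, $\mathcal X=[0,1]^d$ and $0<\sigma_{\min}\le1$. The kernel space $\mathcal K$ is the convex hull of the kernels
$$\kappa_{\boldsymbol\sigma}(\boldsymbol x,\boldsymbol x')=\exp\Big(-\sum_{i=1}^d\frac{(x_i-x_i')^2}{2\sigma_i^2}\Big),\qquad \boldsymbol\sigma\in[\sigma_{\min},\infty]^d .$$
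We denote the reproducing kernel Hilbert space of $\kappa$ by $\mathcal H_\kappa$. At round $t$ the learner receives $\boldsymbol x_t$, predicts $\hat y_t\in\mathbb R$, and then receives a convex 1-Lipschitz loss $\ell_t$, such as a hinge loss. For $R\ge1$,
$$\mathrm{Reg}_T=\sup_{\kappa\in\mathcal K}\ \sup_{\|f\|_{\mathcal H_\kappa}\le R}\ \sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(\boldsymbol x_t))\big].$$

We identify a Boolean example with a set $z\subseteq[n]$, and write
$$c_S(z)=\mathbf 1[z\cap S=\emptyset],\qquad z_A=\mathbf 1[A\subseteq z]$$
for conjunctions and monomials. In the *conjunction game*, the learner receives $z_t$, outputs $p_t\in[0,1]$, and then receives $v_t\in[-1,1]$. Its regret against a function $c$ is $\sum_t v_t(c(z_t)-p_t)$. For $v_t=\pm1$ this is the usual regret in expected mistakes. In both games the adversary may react to all predictions made so far.

The *weight* of a polynomial $\sum_A\alpha_Az_A$ is $\sum_A|\alpha_A|$. We use three known facts.

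* **(F1)** A conjunction of at most $m$ variables is approximated within $\delta\le1/2$ at every point by a polynomial of degree $O(\sqrt{m\log(1/\delta)})$ [Buhrman *et al.*, 1999].
* **(F2)** A polynomial of degree $a$ that is bounded by $\beta$ in absolute value has weight at most $\beta(2n+1)^a$. Indeed, Möbius inversion gives $|\alpha_A|\le2^{|A|}\beta$.
* **(F3)** If $X$ is a sum of independent $[0,1]$-valued variables and $m\ge6\,\mathrm E X$, then $\Pr[X\ge m]\le2^{-m}$ (Chernoff bound).

The notation $\tilde O$ hides a fixed power of $\log(n/\varepsilon)$ for conjunctions, and of $\log(2dR/(\varepsilon\sigma_{\min}))$ for kernels. Running times count arithmetic operations and kernel evaluations.

## 3 Distribution Sketching Approach

In this section we describe the learner for the conjunction game. Given $n\ge2$ and $0<\varepsilon\le1/2$, set
$$L=\lceil\log_2(2n/\varepsilon)\rceil,\qquad q=\lceil n^{1/10}\rceil+3L^2,\qquad k=8q^7L,\qquad\lambda=6q^2L^3 .$$
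Then $L\ge3$, $2^{-L}\le\varepsilon/4$ and $\log q=O(L)$. For a measure $\mu$ on subsets of $[n]$, define
$$r_A(i)=\frac{\mu(A\cup\{i\}\subseteq z)}{\mu(A\subseteq z)},\qquad b_A(i)=\min\{1,\ q^2r_A(i)\},\tag{1}$$
with $0/0=0$. Thus $r_A(i)$ is the frequency of $i$ among the examples that contain $A$.

The learner restarts after every *epoch* of $M$ rounds, where $M$ is fixed in (4) below. Within an epoch it has three components.

**Routing:** Split $[n]$ into $q^3$ groups, possibly empty, of size at most $q^7$. Let $h=L+\lceil3\log_2q\rceil$. Each example descends a tree of depth $q^3h$, in which every group is assigned $h$ consecutive levels. A node with group $W$ keeps a counter, initially zero, for each $i\in W$. It treats an arriving example $z$ as follows.

* If $z\cap W=\emptyset$, the example moves to the child labelled $\emptyset$.
* Otherwise the node *chooses* an element $i\in z\cap W$ with the smallest counter and increments that counter. If its new value is $l$, the example moves to the child labelled $(i,\lfloor\log_2l\rfloor)$.

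The tree has at most $\mathcal N=(2+n(1+\log_2M))^{q^3h}$ nodes. Every leaf runs the next two components on its own subsequence of examples.

**Filter Sketching:** A vector $\pi\in[0,\infty)^n$ defines the *filter*
$$\Gamma_\pi(z)=\mathbf 1\Big[\sum_{i\in z}\pi_i\le q^7\Big].$$
Let
$$N_b=\lceil8qL\log_2(2q^7)\rceil,\quad N_e=q^3+q^2N_b,\quad J=\Big\lceil\frac{N_b+N_e}{\varepsilon}\Big\rceil,\quad s=\Big\lceil\frac{n+\ln(J/\varepsilon)}{\varepsilon}\Big\rceil .$$
A leaf divides its examples into *phases* of length $P$, specified below, and into *runs* of $J$ phases. Each run starts with a list containing only the all-ones vector. After a phase with empirical distribution $\nu$, the leaf draws $s$ independent examples from $\nu$. It keeps every listed vector $\pi$, and adds the result of each of the following single moves applied to $\pi$.

* *Erase* by a drawn example $z$: set $\pi_i=0$ for all $i\in z$.
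* *Boost* by a set $A$ with $|A|\le\lambda$: multiply each $\pi_i$ by $1+b_A(i)$, where (1) is computed for the measure $\mu=\Gamma_\pi\nu$.

Only vectors produced by at most $N_e$ erasures and at most $N_b$ boosts are retained.

**Prediction:** Let $D=C_1q^3L^2$ and $\Lambda=\exp(C_1q^3L^3)$, where the integer constant $C_1$ comes from Lemma 1. During a phase, the feature vector $\Phi(z)$ consists of all products $\Gamma_\pi(z)z_A$ with $\pi$ in the list and $|A|\le D$. It has at most
$$F=(1+Js)^{N_e}\,\big(1+J(n+1)^\lambda\big)^{N_b}\,(n+1)^D$$
coordinates. Set $P=\lceil\Lambda^2F/\varepsilon^2\rceil$.

Starting each phase from $\boldsymbol\theta=\boldsymbol0$, the leaf computes $a=\langle\boldsymbol\theta,\Phi(z)\rangle$ and outputs the point $p\in[0,1]$ nearest to $a$. It sets $\tilde v=0$ if $a>1$ and $v>0$, or if $a<0$ and $v<0$. Otherwise it sets $\tilde v=v$. A check of the cases gives
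$$v(c-p)\le\tilde v(c-a)\qquad\text{for all }c\in[0,1].\tag{2}$$
The leaf then adds $\Lambda(FP)^{-1/2}\,\tilde v\,\Phi(z)$ to $\boldsymbol\theta$.

This is online gradient descent [Zinkevich, 2003], whose linear regret in one phase against any $\|\boldsymbol\theta^*\|_2\le\Lambda$ is at most $\Lambda\sqrt{FP}\le\varepsilon P$. Hence, for every $[0,1]$-valued function $c$ and every such $\boldsymbol\theta^*$,
$$\sum_{t\in\text{phase}}v_t(c(z_t)-p_t)\le\varepsilon P+\sum_{t\in\text{phase}}\big|c(z_t)-\langle\boldsymbol\theta^*,\Phi(z_t)\rangle\big|.\tag{3}$$

Finally, we take $M$ such that
$$(8q^7+2JP)\,\mathcal N\le\varepsilon M/2 .\tag{4}$$
Section 5.2 shows that $M=\exp(\tilde O(n^{3/10}))$ suffices.

## 4 Application to Online Kernel Selection

We run kernelized online gradient descent [Kivinen *et al.*, 2001] on a small buffer, and let conjunction learners predict the kernel values that it needs. Given $0<\varepsilon\le1/2$, set
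$$B=\lceil(2R/\varepsilon)^2\rceil,\qquad\eta=R/\sqrt B,\qquad\delta=\varepsilon^2/(18R^2).$$

Round each $1/(2\sigma_i^2)$ down to a multiple of $\delta/d$. This changes $\kappa_{\boldsymbol\sigma}$ by at most $\delta$ everywhere. By binary expansion, the rounded kernel is a product of distinct *base kernels*
$$\exp\big(-2^j(\delta/d)(x_i-x_i')^2\big),\qquad i\in[d],\quad 0\le j<\Big\lceil\log_2\Big(1+\frac d{2\delta\sigma_{\min}^2}\Big)\Big\rceil .$$
Denote these by $K_1,\dots,K_n$, where $n=\tilde O(d)$.

A *pair sketch* of $(\boldsymbol x,\boldsymbol x')$ is a random set $z$ that contains each $j\in[n]$ independently with probability $1-K_j(\boldsymbol x,\boldsymbol x')$. It satisfies
$$\mathrm E\,c_S(z)=\prod_{j\in S}K_j(\boldsymbol x,\boldsymbol x')=:K_S(\boldsymbol x,\boldsymbol x').$$

---

**Algorithm 1** Kernel Selection by Distribution Sketching

Give each of the $B$ buffer positions $N=\lceil n/\delta^2\rceil$ copies of the learner of Section 3, with accuracy parameter $\delta/6$. For $t=1,\dots,T$:

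1. For each $(\boldsymbol x_\tau,g_\tau)$ in the buffer, send an independent pair sketch of $(\boldsymbol x_\tau,\boldsymbol x_t)$ to each learner at its position. Let $\hat\kappa_{\tau,t}$ be the mean of their outputs.
2. Predict $\hat y_t=-\eta\sum_\tau g_\tau\hat\kappa_{\tau,t}$, and take a subgradient $g_t\in\partial\ell_t(\hat y_t)$.
3. Return $v=g_\tau g_t$ to the learners at the position of $\boldsymbol x_\tau$.
4. Append $(\boldsymbol x_t,g_t)$ to the buffer. If it now has $B$ entries, empty it. The learners keep their states.

---

## 5 Theoretical Analysis

We prove the regret bounds first, then bound the computational cost and compare it with earlier results, and finally give two lower bounds.

### 5.1 Regret Analysis

**Theorem 1** (Kernel Selection)**.** *Against every adaptive adversary and for every $T$, Algorithm 1 satisfies*
$$\mathrm E\,[\mathrm{Reg}_T]\le\varepsilon T+\exp(\tilde O(d^{3/10})).$$
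*Its space and its time per round are $\exp(\tilde O(d^{3/10}))$.*

**Theorem 2** (Conjunctions)**.** *Against every adaptive adversary and for every $T$, the learner of Section 3 satisfies*
$$\mathrm E\max_{S\subseteq[n]}\sum_{t=1}^Tv_t(c_S(z_t)-p_t)\le6\varepsilon T+M .$$
*The epoch length $M$, the space and the time per round are $\exp(\tilde O(n^{3/10}))$.*

We need one lemma for each component. By (F1), degree about $q^3$ suffices for a conjunction of $q^6$ variables. The first lemma gives about the same degree for any number of variables, provided that conditioning on a few of them never makes the others too frequent.

**Lemma 1** (Approximation)**.** *Let $\mu$ have total mass at most $1$, and suppose that*
$$\sum_{i\in S}b_A(i)\le q^6\qquad\text{whenever }|A|\le\lambda.\tag{5}$$
*If $C_1$ is a sufficiently large absolute constant, there is a polynomial $Q$ of degree at most $D$ and weight at most $\Lambda$ such that $\int|c_S-Q|\,d\mu\le\varepsilon$.*

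*Proof.* We make four approximations, each with error at most $2^{-L}$ in $L^1(\mu)$.

*Step 1: thinning.* Let $u=2q^2L$ and let $\mathrm{Ch}$ be the Chebyshev polynomial of degree $2u+1$. Define
$$Y(w)=(-1)^u\,\frac{\mathrm{Ch}(y)}{(2u+1)\,y},\qquad y=\sqrt w/u .$$
Since $\mathrm{Ch}$ is odd with linear coefficient $(-1)^u(2u+1)$, the function $Y$ is a polynomial of degree $u$ with $Y(0)=1$. For $1\le w\le u^2$ we have $|Y(w)|\le u/(2u+1)$. For $w>u^2$, the bound $|\mathrm{Ch}(y)|\le(2y)^{2u+1}$ gives $|Y(w)|\le\frac12(4y^2)^u$. Using $4y^2\le e^{2y^2}$, we obtain
$$|Y(w)|\le\tfrac12e^{2w/u}\quad(w\ge1),\qquad|Y(w)|\le n^u\quad(w=0,\dots,n).$$

Let $H$ contain each element of $S$ independently with probability $q^{-2}$. For $w=|z\cap S|$ we have $\mathrm E_H\,c_H(z)=(1-q^{-2})^w$. Since $2L/u=q^{-2}$,
$$\big|c_S(z)-Y(w)^L\,\mathrm E_H\,c_H(z)\big|\le2^{-L}\qquad\text{for every }z .$$
Write $Y(|z\cap S|)^L=\sum_A\alpha_Az_A$. This polynomial has degree at most $2q^2L^2$. By (F2) its weight is at most $\Omega:=2^{4q^2L^3}$. It remains to approximate $\mathrm E_H\sum_A\alpha_Az_Ac_H$.

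*Step 2: discarding atypical sets.* Put $m=6q^4$. Call $H$ *typical* if $\sum_{i\in H}b_A(i)\le m$ whenever $|A|\le\lambda$. By (5), (F3) and a union bound, $H$ is atypical with probability at most $2^{L\lambda-m}$. Because $q^2\ge9L^4$, this is at most $2^{-L}/\Omega$. We replace the contribution of atypical sets by zero.

*Step 3: adaptive inclusion–exclusion.* Fix a typical $H$. For $G\subseteq H$ and $|A|\le\lambda$, list $G=\{i_1,i_2,\dots\}$ in nonincreasing order of $r_A$. Let $G_l$ consist of its first $l$ elements, or all of them if $|G|<l$. Telescoping gives
$$z_Ac_G=z_Ac_{G_m}-\sum_{m<l\le|G|}z_{A\cup\{i_l\}}\,c_{G_{l-1}}.\tag{6}$$
For $l>m$, typicality implies $b_A(i_l)\le m/l<1$, and therefore
$$\mu(A\cup\{i_l\}\subseteq z)\le\frac{6q^2}{l}\,\mu(A\subseteq z).\tag{7}$$

Start from a term $z_Ac_H$ of Step 1. Apply (6) recursively to the terms under the summation sign, to depth $j=5q^2L^3$, sorting afresh each time. The sets $A$ that occur have size at most $2q^2L^2+j\le\lambda$, so (7) always applies.

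The child with index $l$ has a conjunction of size $l-1$. Thus the indices strictly decrease along every branch, even though the order of the variables changes. By (7), the terms left unexpanded at depth $j$ have total $L^1(\mu)$ norm at most
$$\sum_{n\ge l_1>\dots>l_j\ge1}\ \prod_{a=1}^j\frac{6q^2}{l_a}\le\frac{(6q^2L)^j}{j!}\le\Big(\frac{6eq^2L}{j}\Big)^j\le2^{-j}.$$
Dropping them costs at most $\Omega2^{-j}\le2^{-L}$ in total.

*Step 4: short conjunctions.* For each initial term, at most $(n+1)^j\le2^{Lj}$ terms $\pm z_Ac_{G_m}$ remain. Using (F1), replace each $c_{G_m}$ by a polynomial with uniform error $2^{-L-Lj}/\Omega$. Its degree is $O(\sqrt{m\,q^2L^4})=O(q^3L^2)$.

Sum these terms with the coefficients $\alpha_A$ and take the expectation over $H$. The resulting polynomial $Q$ has degree $\lambda+O(q^3L^2)=O(q^3L^2)$. By (F2) its weight is $\exp(O(q^3L^3))$. The total error is at most $4\cdot2^{-L}\le\varepsilon$. □

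Now consider a complete epoch. Call a leaf *wide for $S$* if the examples that reach it contain, taken together, more than $k$ distinct elements of $S$.

**Lemma 2** (Routing)**.** *For every sequence of $M$ examples and every $S$, at most $\varepsilon M/2+8q^7\mathcal N$ examples satisfy $c_S(z)=1$ and reach a leaf that is wide for $S$.*

*Proof.* Let $M_o$ be the number of examples that visit node $o$ during the epoch. Call a child $(i,a)$ of $o$ *early* if $2^{a+1}\le M_o/(2q^7)$; the child $\emptyset$ is not early. Each counter sends at most $M_o/(2q^7)$ examples to early children, so these children receive at most $M_o/2$ examples in total.

Let $I_o$ be the set of elements whose final counter at $o$ is at least $M_o/(8q^7)$. Suppose that $M_o\ge8q^7$, and that $z$ moves from $o$ to a child that is not early. We claim that
$$z\cap W\subseteq I_o,\tag{8}$$
where $W$ is the group of $o$. This is trivial for the child $\emptyset$. For a child $(i,a)$, the chosen counter was the smallest one, so every element of $z\cap W$ already had a counter of at least $2^a-1>M_o/(4q^7)-1\ge M_o/(8q^7)$.

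Pick one of the $M$ examples uniformly at random. Its path is a Markov chain that moves from $o$ to a child $o'$ with probability $M_{o'}/M_o$. We exclude three events.

(a) The path visits a node with $M_o<8q^7$. This has probability at most $8q^7\mathcal N/M$.

(b) For some group, all $h$ moves go to early children. This has probability at most $q^32^{-h}\le2^{-L}$.

(c) No element of $S$ is chosen, and $\sum_o\xi_o>L$, where $\xi_o=|S\cap I_o|/(8q^7)$ and the sum runs over the internal nodes of the path. At node $o$, an element of $S$ is chosen with conditional probability at least $\xi_o$. Since $(1-\xi)e^\xi\le1$, the process $\mathbf 1[\text{no element of }S\text{ chosen so far}]\exp(\sum_o\xi_o)$ is a supermartingale. So this event has probability at most $e^{-L}$.

An example with $c_S(z)=1$ never has an element of $S$ chosen. If it avoids the three events, then $\sum_o|S\cap I_o|\le k$ along its path. Every example in the same leaf has the same path, and by (8) it is contained in $\bigcup_oI_o$. Hence the leaf is not wide. Finally, $2^{-L}+e^{-L}\le\varepsilon/2$. □

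**Lemma 3** (Filtering)**.** *Every run has a failure event whose probability, given the history before the run, is at most $\varepsilon$. In a complete run without failure, the regret is at most $4\varepsilon JP$ against every $c_S$ with $|S|\le k$. In every complete run, the regret against the zero function is at most $\varepsilon JP$.*

*Proof.* The last claim is (3) with $\boldsymbol\theta^*=\boldsymbol0$.

For each $S$ with $|S|\le k$ we follow one vector $\pi$, starting from the all-ones vector. After a phase with empirical distribution $\nu$, we distinguish three cases.

(i) If $\nu(c_S=1,\ \Gamma_\pi=0)>\varepsilon$, erase by the first drawn example with $c_S(z)=1$ and $\Gamma_\pi(z)=0$.

(ii) Otherwise, if (5) is violated for $\mu=\Gamma_\pi\nu$, boost by the first violating set $A$.

(iii) Otherwise leave $\pi$ unchanged, and call the phase *good*.

The run *fails* if, for some $S$ and some phase, case (i) occurs but no suitable example is drawn. The draws are made after $\pi$ and $\nu$ are determined. So the failure probability is at most $J2^n(1-\varepsilon)^s\le\varepsilon$. Assume from now on that the run does not fail.

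We first count the boosts. Erasures never touch $S$, so $\pi_i\ge1$ for $i\in S$. If $\pi_i>q^7$, then no example containing $i$ passes the filter, and $b_A(i)=0$. Thus $\pi_i\le2q^7$ at all times. Since $\log_2(1+b)\ge b$ on $[0,1]$, each boost increases $\sum_{i\in S}\log_2\pi_i$ by more than $q^6$. Hence there are at most $k\log_2(2q^7)/q^6\le N_b$ boosts.

Next we count the erasures. The total weight $\sum_i\pi_i$ starts at $n\le q^{10}$. A boost increases it by
$$\sum_i\pi_ib_A(i)\le q^2\sum_i\pi_ir_A(i)=q^2\,\mathrm E_\mu\Big[\sum_{i\in z}\pi_i\ \Big|\ A\subseteq z\Big]\le q^9,$$
because $\mu$ is supported on examples that pass the filter. An erasure decreases the total weight by more than $q^7$. Hence there are at most $q^3+q^2N_b=N_e$ erasures.

It follows that $\pi$ is always in the list, and that at most $N_b+N_e\le\varepsilon J$ phases are not good. Each of these has regret at most $P$. In a good phase, Lemma 1 gives a polynomial $Q$ with
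$$\mathrm E_\nu|c_S-\Gamma_\pi Q|=\nu(c_S=1,\ \Gamma_\pi=0)+\int|c_S-Q|\,d\mu\le2\varepsilon .$$
The function $\Gamma_\pi Q$ equals $\langle\boldsymbol\theta^*,\Phi\rangle$ for some $\|\boldsymbol\theta^*\|_2\le\Lambda$. It depends on the whole phase, which is allowed because (3) holds for all $\boldsymbol\theta^*$ simultaneously. So a good phase has regret at most $3\varepsilon P$. □

*Proof of the regret bound in Theorem 2.* Fix a complete epoch and any $S$. In a leaf that is not wide, $c_S$ agrees on all examples with a conjunction of size at most $k$. In a wide leaf, the regret against $c_S$ is at most the regret against zero plus the number of examples with $c_S(z)=1$. By Lemmas 2 and 3, the complete runs without failure therefore contribute at most
$$4\varepsilon M+\varepsilon M/2+8q^7\mathcal N,$$
simultaneously for all $S$.

Each leaf has at most one incomplete run, and these runs contribute at most $\mathcal NJP$. At most $M/(JP)+\mathcal N$ runs are started, so failed runs contribute at most $\varepsilon(M+\mathcal NJP)$ in expectation. By (4), the sum of these bounds is at most $6\varepsilon M$. We add over the complete epochs and bound the regret of the last, incomplete epoch by $M$. □

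*Proof of the regret bound in Theorem 1.* Fix $\kappa\in\mathcal K$ and $\|f\|_{\mathcal H_\kappa}\le R$. Consider a window of at most $B$ rounds that starts with an empty buffer. By convexity, its regret is at most $\sum_tg_t(\hat y_t-f(\boldsymbol x_t))$. By the reproducing property,
$$-\sum_tg_tf(\boldsymbol x_t)\le\frac{R^2}{2\eta}+\frac\eta2\Big\|\sum_tg_t\kappa(\cdot,\boldsymbol x_t)\Big\|_{\mathcal H_\kappa}^2\le R\sqrt B+\eta\sum_{\tau<t}g_\tau g_t\,\kappa(\boldsymbol x_\tau,\boldsymbol x_t).$$
Substituting $\hat y_t$ and adding over the windows, the regret against $f$ is at most
$$R\sqrt B\,(T/B+1)+\eta\sum_{(\tau,t)}g_\tau g_t\big(\kappa(\boldsymbol x_\tau,\boldsymbol x_t)-\hat\kappa_{\tau,t}\big).\tag{9}$$
The sum runs over the at most $BT$ pairs $\tau<t$ that share a window. We split it into three errors.

*Discretization error.* The kernel $\kappa$ is within $\delta$ of a convex combination of the $K_S$. At a cost of $\delta BT$, we may replace it by the single $K_S$ that maximizes the sum.

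*Sampling error.* For one pair, compare $K_S$ with the mean of $c_S$ over the $N$ pair sketches. By Hoeffding's maximal inequality, the largest absolute deviation over all $S$ has conditional expectation at most $\sqrt{(n+1)\ln2/(2N)}\le\delta$. Replacing $K_S$ by this mean costs at most $\delta BT$ in expectation.

*Learning error.* What remains is $1/N$ times the total regret of the $BN$ conjunction learners against $c_S$. Each of them faces an adaptive adversary. By Theorem 2, the expected maximum over $S$ is at most $B(\delta T+M)$.

Since $\eta B=R\sqrt B\le3R^2/\varepsilon$, we conclude from (9) that
$$\mathrm E\,[\mathrm{Reg}_T]\le\frac{RT}{\sqrt B}+R\sqrt B\,(3\delta T+M+1)\le\varepsilon T+\frac{3R^2}{\varepsilon}(M+1).\qquad\square$$

**Remark 1.** *The last proof applies to any family of kernels with $\kappa(\boldsymbol x,\boldsymbol x)\le1$ that is uniformly within $\delta$ of mixtures of products of $n$ given $[0,1]$-valued base kernels. For example, a diagonally dominant precision matrix is a nonnegative combination of the matrices $\boldsymbol e_i\boldsymbol e_i^\intercal$ and $(\boldsymbol e_i\pm\boldsymbol e_j)(\boldsymbol e_i\pm\boldsymbol e_j)^\intercal$. Gaussian kernels with such matrices, with entries at most $\sigma_{\min}^{-2}$, can therefore be selected at cost $\exp(\tilde O(d^{3/5}))$.*

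### 5.2 Complexity Analysis

We have $N_b=O(qL^2)$, $N_e=O(q^3L^2)$ and $\log(Js)=O(L)$. Therefore
$$\log F=O(N_eL+N_b\lambda L+DL)=O(q^3L^6),$$
and the same bound holds for $\log(JP)$. Take $M=2^{C_2q^3L^6}$ for an integer $C_2$. Then $\log\mathcal N=O(q^3L(L+\log C_2))$, so (4) holds when $C_2$ is a sufficiently large absolute constant.

The lists, the frequencies (1) and the features can all be computed by enumeration in time and space $M^{O(1)}$. Since $q^3L^6=\tilde O(n^{3/10})$, this completes the proof of Theorem 2. Algorithm 1 runs $BN=\mathrm{poly}(n,R/\varepsilon)$ such learners with $n=\tilde O(d)$, which completes the proof of Theorem 1.

The exponent depends only polylogarithmically on $1/\varepsilon$. This allows us to apply the reduction of Kearns *et al.* [1994].

**Corollary 1.** *Under arbitrary distributions, conjunctions over $n$ variables are agnostically PAC learnable to excess error $\varepsilon$ in time $\exp(n^{3/10}\,\mathrm{polylog}(n/\varepsilon))$. DNF formulas with $m$ terms are PAC learnable to error $\varepsilon$ in time $\exp(n^{3/10}\,\mathrm{polylog}(nm/\varepsilon))$.*

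*Proof.* Represent an input by the set of literals that it falsifies, so that each conjunction of literals is some $c_S$ on $2n$ elements. The first claim follows from Theorem 2 by online-to-batch conversion [Cesa-Bianchi *et al.*, 2004], followed by thresholding and validation.

Suppose that an $m$-term DNF is true with probability $\beta$. The constant $1$ has error $1-\beta$, and the most frequently satisfied term has error at most $\beta(1-1/m)$. The smaller of the two is at most $\frac12-\frac1{4m-2}$. The first claim with excess error $1/(8m)$ thus gives a weak learner with advantage $1/(8m)$ under every distribution. Boosting [Schapire, 1990] proves the second claim. □

Table 1 compares these bounds with earlier ones. The lower bound of Razborov and Sherstov [2010] does not apply to our learner, because its tree and filters are built from the data.

| Problem | Earlier cost | Earlier method | This paper |
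|---|---|---|---|
| Online selection of $d$ bandwidths | $\exp(\tilde O(d))$ | Experts on a grid | $\exp(\tilde O(d^{3/10}))$ |
| Online agnostic conjunctions | $\exp(\tilde O(n^{1/2}))$ | Polynomial approximation | $\exp(\tilde O(n^{3/10}))$ |
| Agnostic PAC conjunctions | $\exp(\tilde O(n^{1/3}))$ | Diakonikolas *et al.* [2025] | $\exp(\tilde O(n^{3/10}))$ |
| PAC learning of polynomial-size DNF | $\exp(\tilde O(n^{1/3}))$ | Klivans and Servedio [2001] | $\exp(\tilde O(n^{3/10}))$ |

Table 1: Total time needed to reach inverse polynomial average regret or excess error.

### 5.3 Lower Bounds

The conjunction game cannot be avoided, even for the hinge loss with $R=1$. Identify $z$ with its indicator vector in $\{0,1\}^d$. The function $f_S(z)=e^{-\gamma|z\cap S|}$ is a section $\kappa_{\boldsymbol\sigma}(\boldsymbol0,\cdot)$, and has norm $1$ for a kernel in $\mathcal K$ whenever $\sigma_{\min}\le(2\gamma)^{-1/2}$.

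**Proposition 1.** *Suppose that a learner has $\mathrm E[\mathrm{Reg}_T]\le\varepsilon T$ for hinge losses, $R=1$ and $\sigma_{\min}=(2\ln(1/\varepsilon))^{-1/2}$. With constant overhead per round, it yields a conjunction learner on $d$ variables with expected regret at most $2\varepsilon T$ on every fixed sequence.*

*Proof.* Let $a$ and $p$ be the prediction $\hat y$ clipped to $[-1,1]$ and to $[0,1]$, respectively. Define $\tilde v$ as in (2), and return a random label $y\in\{-1,1\}$ with mean $\tilde v$. The hinge loss of $\hat y$ is at least $1-ya$, and that of $f_S$ equals $1-yf_S(z)$. Hence $\mathrm E\sum_t\tilde v_t(f_S(z_t)-a_t)\le\varepsilon T$. For $\gamma=\ln(1/\varepsilon)$ we have $|f_S-c_S|\le\varepsilon$, and (2) finishes the proof. □

A polynomial-time selection algorithm with regret $\mathrm{poly}(d,1/\sigma_{\min})\,T^{1-c}$, for a constant $c>0$, would therefore learn DNF in polynomial time. This is impossible under the random $K$-SAT refutation assumption of Daniely and Shalev-Shwartz [2016].

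Moreover, a ball in a single surrogate kernel space cannot match Theorem 1. The next statement is a variant of a lower bound of Kothari and Livni [2020].

**Proposition 2.** *There is a constant $c>0$ such that the following holds for large $d$, $R=1$ and $\sigma_{\min}\le1/\sqrt6$. For every kernel $K$ with $K(\boldsymbol x,\boldsymbol x)\le1$, there is a distribution on which any learner that predicts with hypotheses of norm at most $2^{c\sqrt d}$ in $\mathcal H_K$, chosen before the example arrives, has expected hinge regret at least $T/4$.*

*Proof.* If vectors satisfy $|\langle\boldsymbol u_S,\boldsymbol w_z\rangle-c_S(z)|\le1/3$ for all $S,z\subseteq[d]$, then $\max_S\|\boldsymbol u_S\|\max_z\|\boldsymbol w_z\|\ge2^{\Omega(\sqrt d)}$ [Razborov, 2003; Linial and Shraibman, 2009]. Take $\gamma=3$, so that $|f_S-c_S|<1/12$. For small $c$, some $f_S$ has uniform distance greater than $1/4$, on $\{0,1\}^d$, from the stated ball.

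By convex separation, there is a signed measure $\psi$ of total variation $1$ with $\int(f_S-g)\,d\psi\ge1/4$ for every $g$ in the ball. Draw $z$ from $|\psi|$ and label it with the sign of $\psi(z)$. The hinge loss of $g$ is at least $1-yg(z)$, with equality for $f_S$. □

## 6 Conclusion

We have shown that online selection of $d$ Gaussian bandwidths is possible at cost $\exp(\tilde O(d^{3/10}))$ per round on arbitrary data in the unit cube. The conjunction learner behind this result lowers the exponent $1/3$ for agnostic learning of conjunctions and for PAC learning of DNF. The bounds are asymptotic and the algorithm is not practical, so we report no experiments. We do not know whether $3/10$ is optimal. By Proposition 1, a smaller exponent for kernel selection, with the same dependence on $\varepsilon$, would carry over to DNF.

## References

[Babai *et al.*, 1986] L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. In *FOCS*, 1986.

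[Bottesch *et al.*, 2015] R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. In *APPROX/RANDOM*, 2015.

[Buhrman *et al.*, 1999] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, 1999.

[Cesa-Bianchi *et al.*, 2004] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

[Daniely and Shalev-Shwartz, 2016] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

[Diakonikolas *et al.*, 2025] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[Kalai *et al.*, 2008] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

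[Kearns *et al.*, 1994] M. J. Kearns, R. E. Schapire, and L. M. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17, 1994.

[Kivinen *et al.*, 2001] J. Kivinen, A. J. Smola, and R. C. Williamson. Online learning with kernels. In *NIPS*, 2001.

[Klivans and Servedio, 2001] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. In *STOC*, 2001.

[Kothari and Livni, 2020] P. K. Kothari and R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. In *ALT*, 2020. arXiv:1902.04782.

[Kumar *et al.*, 2012] A. Kumar, A. Niculescu-Mizil, K. Kavukcuoglu, and H. Daumé III. A binary classification framework for two-stage multiple kernel learning. In *ICML*, 2012.

[Li and Liao, 2022] J. Li and S. Liao. Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning*, 111, 2022.

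[Linial and Nisan, 1990] N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

[Linial and Shraibman, 2009] N. Linial and A. Shraibman. Lower bounds in communication complexity based on factorization norms. *Random Structures & Algorithms*, 34(3), 2009.

[Littlestone, 1988] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[Razborov, 2003] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67(1), 2003.

[Razborov and Sherstov, 2010] A. A. Razborov and A. A. Sherstov. The sign-rank of AC$^0$. *SIAM Journal on Computing*, 39(5), 2010.

[Schapire, 1990] R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5, 1990.

[Yang *et al.*, 2012] T. Yang, M. Mahdavi, R. Jin, J. Yi, and S. C. H. Hoi. Online kernel selection: Algorithms and evaluations. In *AAAI*, 2012.

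[Zhang and Liao, 2020] X. Zhang and S. Liao. Hypothesis sketching for online kernel selection in continuous kernel space. In *IJCAI*, pages 2498–2504, 2020.

[Zhang *et al.*, 2021] X. Zhang, S. Liao, J. Xu, and J.-R. Wen. Regret bounds for online kernel selection in continuous kernel space. In *AAAI*, 2021.

[Zhu *et al.*, 2025] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.

[Zinkevich, 2003] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
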